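# The price of strong independence for searching the maximal state sequences of imprecise hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find a maximal state sequence that belongs to a given dictionary, in an imprecise hidden Markov model with $d$ states and strictly positive local probabilities. Under epistemic irrelevance, the criterion behind De Bock and de Cooman's EstiHMM algorithm solves this problem in time polynomial in the input size $L$. We show that under strong independence it needs time $L^{\Omega(2^d)}$, assuming the Exponential Time Hypothesis, and we give an algorithm that runs in time $L^{O(2^d)}$. The lower bound holds for stationary models with precise transitions and an unrestricted output alphabet, even if the dictionary only forbids one state. It also holds for approximating the number of maximal sequences, with no dictionary. Without any complexity assumption, we show that the Principle of Optimality must in the worst case retain $n^{\Theta(2^d)}$ partial sequences in a chain of length $n$ with one forbidden state. Under epistemic irrelevance, $d$ suffice.

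## 1. Introduction

In an imprecise hidden Markov model (iHMM), the local mass functions of a hidden Markov model (HMM) are replaced by sets of mass functions. The most probable state sequence then gives way to a set of *maximal*, or undominated, sequences. De Bock and de Cooman [4] interpret the model using epistemic irrelevance, and compute this set by dynamic programming at a cost that is cubic in the number of states. They end by asking whether similar ideas work under *strong independence* [3], the more usual interpretation.

The maximal set can be exponentially large, so we often want to query it rather than print it. For character recognition, Ref. [4] suggests choosing among the maximal sequences with a dictionary. In diagnosis, we may ask whether every maximal sequence passes through a faulty state. We may also want to know roughly how many maximal sequences there are.

We determine how far dynamic programming for such queries extends to strong independence. The table summarises the worst cases for models with strictly positive local probabilities. Here $n$ is the length of the chain, $d$ the number of states, $L$ the input size, and ETH the Exponential Time Hypothesis.

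| | epistemic irrelevance | strong independence |
|---|---|---|
| partial sequences to retain (one forbidden state, fixed $d\ge15$) | at most $d$ | $\Omega(n^{2^{d-14}})$ and $O(n^{2^d})$ |
| time to find a maximal sequence in a dictionary | $L^{O(1)}$ | $L^{O(2^d)}$, and $L^{\Omega(2^d)}$ under ETH |
| time to count the maximal sequences within a factor 2 | $L^{O(1)}$ | $L^{\Omega(2^d)}$ under ETH |

So the search problem is polynomial for every fixed number of states, but under ETH the degree of the polynomial grows like $2^d$.

Efficient algorithms under strong independence are known for likelihoods, filtering and certain most probable explanations [9], and for testing whether a most probable explanation is robust [5]. Posterior inference in credal trees is NP-hard [10]. The work closest to ours comes from scheduling. When transitions are precise, the maximal sequences are the *possibly critical paths* of a layered network with interval weights. Chanas and Zieliński [2] proved that it is NP-complete to decide whether an arc of an acyclic network lies on such a path; see also Ref. [6]. Hardness for unbounded $d$ is therefore to be expected. Our contribution is the dependence on $d$, for which we know of no earlier bound in either direction. A similar exponent occurs for the unrelated problem of Grundy colouring [1]. Binomial trees and cycles of inequalities, both of which we use, appear there too.

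Section 2 states the problems and derives the left column of the table from Ref. [4]. Section 3 contains the idea behind the lower bound: one extra state squares the range of the numbers that a sequence can be made to remember. We turn this into an iHMM in Section 4 and draw the consequences in Section 5. Section 6 gives the matching algorithm. All proofs are in the Appendix.

## 2. Basic notions

### 2.1. Local and joint models

The states $X_1,\dots,X_n$ take values in a set $\mathcal X$ of size $d$, and $x_0$ is a dummy state. For every time $k$ and conditioning state $z$, we have a credal set of transition mass functions $q_k(\cdot|z)$ and a credal set of emission mass functions $s_k(\cdot|z)$. These sets are polytopes, given by their rational extreme points. We write $\underline Q_k,\overline Q_k,\underline S_k,\overline S_k$ for their lower and upper probabilities.

An iHMM is *stationary* if its transition and emission sets do not depend on $k$, in which case they are listed only once. It is *positive* if all local mass functions are strictly positive. **Except in Proposition 8, all iHMMs are assumed positive.**

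Choosing one element from each local set, separately for every $k$ and $z$, gives a *compatible* precise HMM. Under strong independence, the joint credal set is the convex hull of the compatible HMMs. Under epistemic irrelevance it is the larger set constructed in Ref. [4].

Fix the observed outputs $o=o_{1:n}$. A sequence $y$ *dominates* $x$ if $p(y|o)>p(x|o)$ for every $p$ in the joint credal set. A sequence is *maximal* if nothing dominates it. Under strong independence, $y$ dominates $x$ if and only if
$$R(y,x):=\min_{p\text{ compatible}}\frac{p(y,o)}{p(x,o)}>1. \tag{1}$$

### 2.2. Dictionaries and sufficient sets

A *dictionary* is a finite automaton over $\mathcal X$, possibly nondeterministic, with $m$ states. A *solution* is a maximal sequence that it accepts. The following problem needs only $m=1$.

> **AVOID.** Given an iHMM, an output sequence and a state $\star$, is there a maximal sequence that never visits $\star$?

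We call $x_{1:h-1}$ a *head* and $x_{h:n}$ a *tail*. A set of tails is *sufficient at time $h$* if the head of every solution can be completed to a solution by some tail in the set. A backward recursion that never deprives a viable head of all its completions must retain a sufficient set. The smallest size of such a set thus measures how much a Principle of Optimality can prune.

### 2.3. The situation under epistemic irrelevance

Let
$$\alpha(x_{k:n}):=\overline S_k(o_k|x_k)\prod_{i=k+1}^n\overline Q_i(x_i|x_{i-1})\,\overline S_i(o_i|x_i).$$
Ref. [4, Sections 5, 6.1 and 6.2 of the arXiv version] gives thresholds $\alpha_k^{\rm opt}$, computable in polynomial time, such that in a positive iHMM under epistemic irrelevance, $x$ is maximal if and only if
$$\alpha(x_{k:n})\ge\alpha^{\rm opt}_k(x_k|x_{k-1})\quad\text{for all }k. \tag{2}$$
A tail therefore matters only through its first state and a single number.

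**Proposition 1.** *For positive iHMMs under epistemic irrelevance, there is a sufficient set of at most $md$ tails at every time. One can find a solution, or establish that there is none, in polynomial time. The number of maximal sequences can be approximated within a factor $1+\epsilon$ in time polynomial in $L$ and $1/\epsilon$.*

## 3. Remembering a large number

We first work with a combinatorial object that involves no probabilities.

### 3.1. Programmes

Fix an integer $D\ge2$. A *programme* is a sequence of *stages*, each with a *mark* in its middle. In stage $s$ we choose a digit $c\in\{0,\dots,D-1\}$. This yields a gain $a_sc$ just before the mark and a gain $-b_sc$ just after it, where $a_s$ and $b_s$ are positive integers.

A *link* from a stage $s$ to a later stage $s'$, with integer *bound* $\beta$, requires the total gain between their marks to be at least $\beta$. Every link has a *colour*, and each colour will cost one state of the iHMM.

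### 3.2. Blocks

Let $T_i:=D^{2^i}$. For positive integers $a$ and $b$ we define a programme $G_i(a,b)$ with $3^i$ stages, called a *block*. Its *centre* is the mark of its middle stage. Every choice of digits gives the block a *value* in $\{0,\dots,T_i-1\}$.

The block $G_0(a,b)$ is a single stage with coefficients $a$ and $b$. Its value is the chosen digit. With $M:=\max\{a,b\}T_i$, the block $G_{i+1}(a,b)$ is the concatenation of
$$G_i(2M+aT_i,\ 2M),\qquad G_i(a,b),\qquad G_i(2M,\ 2M+bT_i).$$
It has one new link, of colour $i+1$ and bound $-M$, from the centre of the first part to the centre of the third. If the parts have values $y_1,y_2,y_3$, the block has value $T_iy_1+y_2$. Hence the base-$D$ digits of the value of $G_i(a,b)$ are the digits chosen in $2^i$ fixed stages.

**Lemma 2.** *If a choice of digits satisfies all links of $G_i(a,b)$ and has value $y$, then the gain before the centre is at most $ay$, and the gain after it is at most $-by$. For every $y\in\{0,\dots,T_i-1\}$, some such choice with value $y$ attains both bounds.*

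**Example 1.** For $D=2$, the stages of $G_1(1,1)$ have coefficients $(6,4)$, $(1,1)$ and $(4,6)$. The link reads $-4c_1+4c_3\ge-2$, which means $c_3\ge c_1$. The gain before the centre is the two-bit number $2c_1+c_2$, and the gain after it is $-(2c_3+c_2)$. ♦

### 3.3. Encoding a formula

Fix $j\ge1$ and a CNF formula with $\nu$ variables and $C\ge2$ clauses. Put $D:=2^{\lceil\nu/2^j\rceil}$, and read $\nu$ of the bits of a number below $T_j$ as a truth assignment. We concatenate one block per clause:
$$G_j(2,1),\ G_j(1,1),\ \dots,\ G_j(1,1),\ G_j(1,2). \tag{3}$$
Consecutive centres are joined by links of colour $j+1$ and bound $0$. From now on, 'block' refers to these $C$ blocks. Together they have $K:=3^jC$ stages.

A pair $(s,c)$ is a *hit* if stage $s$ supplies a digit of its block's value, and the bits of $c$ make a literal of that block's clause true. A choice of digits is *valid* if it satisfies all links, has total gain at least $0$, and contains a hit in every block.

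**Lemma 3.** *In a valid choice, all blocks have the same value. For every $y<T_j$, some choice satisfies all links, has total gain $0$, and gives every block the value $y$. Hence a valid choice exists if and only if the formula is satisfiable.*

By construction, every stage is an endpoint of links of exactly one colour, which we call the colour of the stage. Different links of the same colour $i\le j$ span disjoint ranges of stages.

## 4. Building the iHMM

A sequence will execute the programme in a fixed set of *work states*. Each link is enforced by a rival sequence that leaves it at one mark and rejoins it at the other.

### 4.1. States and arcs

There are ten work states: $\mathsf{wait}_f,\mathsf{pick}_f,\mathsf{done}_f,\mathsf{reset}_f$ for $f\in\{0,1\}$, together with $\mathsf{hit}$ and $\mathsf{next}$. The flag $f$ records a hit in the current block. There are loops at $\mathsf{wait}_f$ and $\mathsf{done}_f$, and arcs
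$$\mathsf{wait}_f\to\mathsf{pick}_f\to\mathsf{done}_f\to\mathsf{reset}_f\to\mathsf{wait}_f,$$
$$\mathsf{wait}_0\to\mathsf{hit}\to\mathsf{done}_1\to\mathsf{next}\to\mathsf{wait}_0.$$
We call $\mathsf{pick}_0$, $\mathsf{pick}_1$ and $\mathsf{hit}$ the *choice states*.

The other states are $\mathsf{in}$, $\mathsf{out}$, and a ring of $\kappa:=j+2$ states $r_i$, indexed modulo $\kappa$. Their arcs are $r_i\to r_{i+1}$ and
$$r_{-2}\to\mathsf{out}\to z\to\mathsf{in}\to r_2\quad\text{for every choice state }z.$$
So $d=j+14$. We put $\star:=r_2$. For $0\le i<\kappa$, *lane $i$* is the sequence that is in state $r_{t-i}$ at each time $t$.

### 4.2. A timetable

Let $H$ be a positive integer; it equals $1$ except in the result on counting. Time $1$ is a *separator*. Each stage then occupies $(D+2)H\kappa$ consecutive times and is followed by a separator, so
$$n=1+K\big((D+2)H\kappa+1\big).$$
In a stage of colour $i$, we fix *choice times* $t_0<\dots<t_{D-1}$. They are congruent to $i$ modulo $\kappa$, are $H\kappa$ apart, and lie at least $H\kappa$ from both neighbouring separators.

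At each time some states are *open*. An open state has a *weight*, which is zero unless specified.

1. The states $\mathsf{wait}_f$ and $\mathsf{done}_f$ are open at all times other than separators.
2. The state $\mathsf{next}$ is open at time $1$ and at the separator after each block. The states $\mathsf{reset}_f$ are open at the other separators.
3. At time $t_c$ of stage $s$, both $\mathsf{pick}$ states are open, and so is $\mathsf{hit}$ if $(s,c)$ is a hit. They have weight $(a_s-b_s)c$.
4. If a link with bound $\beta$ starts at stage $s$, then $\mathsf{in}$ is open at each time $t_c+1$ of that stage, with weight $\beta-\frac12+b_sc$.
5. If a link ends at stage $s$, then $\mathsf{out}$ is open at each time $t_c-1$ of that stage, with weight $-a_sc$.
6. For each link of colour $i$ from $s$ to $s'$, the state on lane $i$ is open from the first time of stage $s$ to the last time of stage $s'$.
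7. The state on lane $0$ is always open. At time $1$ it has weight $-\frac12$.

A sequence is *proper* if it follows arcs and is always in an open state. A proper sequence of work states visits exactly one choice state per stage, so it makes a choice of digits. The choices that arise in this way are exactly those with a hit in every block.

### 4.3. The local models

Let the integer $W\ge1$ bound the absolute values of the weights, and put $\eta:=1/(8nW^2)$. Let $e_t(z):=1+\eta w$ if $z$ is open at time $t$ with weight $w$, and $e_t(z):=\frac12$ otherwise. Let $\gamma(z,z'):=1$ if $z\to z'$ is an arc and $\frac12$ otherwise, and put $Z(z):=\sum_{z'}\gamma(z,z')$.

The first state is uniformly distributed, and the transition probabilities are $\gamma(z,z')/Z(z)$. The output alphabet is $\{0,1,\dots,n\}$, and we observe $o_t=t$. Define
$$s_z(t):=\frac{Z(z)e_t(z)}{4dn}\quad(1\le t<n),\qquad s_z(n):=\frac{e_n(z)}{4dn},$$
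and give the remaining mass, which is at least $\frac12$, to output $0$.

If $z$ is not a work state, its emission model is the precise $s_z$. If $z$ is a work state, its output may be erased, meaning replaced by $0$, with an unknown probability of at most $\frac12$. Its credal set is thus the segment from $s_z$ to $\frac12(s_z+\mathbb I_{\{0\}})$.

Put $F(x):=\prod_{t=1}^n e_t(x_t)\prod_{t=2}^n\gamma(x_{t-1},x_t)$. In a compatible HMM, $p(x,o)$ is a fixed constant times $F(x)$ times the probabilities of non-erasure along $x$. Therefore
$$R(y,x)=2^{-|\{t\,:\,y_t\text{ is a work state and }y_t\ne x_t\}|}\;\frac{F(y)}{F(x)}. \tag{4}$$

**Lemma 4.** *Under strong independence, this iHMM has the following properties.*

*(i) Every maximal sequence is proper.*

*(ii) A proper sequence that does not consist entirely of work states visits $\star$, and spends at least $H$ times outside the work states.*

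*(iii) A proper sequence of work states is maximal if and only if its choice of digits is valid.*

## 5. Discussion of the problem's complexity

ETH states that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$. Its strong form SETH states that for every $\epsilon>0$ there is a $k$ such that $k$-SAT cannot be decided in time $O(2^{(1-\epsilon)\nu})$ [8].

**Theorem 5.** *Consider, under strong independence, positive stationary iHMMs whose initial and transition models are precise and depend only on $d$. The output alphabet is part of the input.*

*(i) For every $d\ge15$ there are a constant $c_d>0$ and instances of AVOID with arbitrarily large $n$ in which, at some time, every sufficient set has at least $c_d\,n^{2^{d-14}}$ tails.*

*(ii) Fix $d\ge15$ and $c\ge1$. If AVOID with $d$ states can be decided in time $O(L^c)$, then satisfiability of CNF formulas with $\nu$ variables and $C$ clauses can be decided in time*
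$$2^{c\nu/2^{d-14}}(\nu+C)^{O(1)}.$$
*So SETH forces $c\ge2^{d-14}$, and ETH forces $c\ge\delta'2^d$ for an absolute constant $\delta'>0$.*

*(iii) For fixed $d\ge25$, statement (ii) also holds for approximating the number of all maximal sequences within a factor $2$, with $2^{d-25}$ in place of $2^{d-14}$.*

*(iv) AVOID is NP-complete, even for $d=O(\log n)$.*

By (iv), unless P = NP, no algorithm lists the solutions in time polynomial in $L$ and their number. Running such an algorithm for the time it is allowed on an empty output would decide AVOID.

## 6. A matching Principle of Optimality

We now consider an arbitrary positive iHMM under strong independence, with an arbitrary dictionary.

### 6.1. Reformulating maximality

Let $R_k(zz',xx')$ be the minimum of
$$\frac{q_k(z'|z)\,s_k(o_k|z')}{q_k(x'|x)\,s_k(o_k|x')}$$
over the local choices at time $k$. It is attained at extreme points, so it is easy to compute. Put
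$$\ell_k(z,z'):=\log\big(\underline Q_k(z'|z)\underline S_k(o_k|z')\big),\qquad u_k(z,z'):=\log\big(\overline Q_k(z'|z)\overline S_k(o_k|z')\big).$$
For a sequence $x$, let $g_k:=-\sum_{i>k}u_i(x_{i-1},x_i)$, and define vectors $A_k,B_k\in\mathbb R^{\mathcal X}$ by
$$A_k(z):=g_k+\log R_k(x_{k-1}z,\,x_{k-1}x_k),$$
$$B_k(z):=g_k-\log R_{k+1}(zx_{k+1},\,x_kx_{k+1})\quad(k<n),\qquad B_n:=0.$$
They describe a rival that leaves $x$ through state $z$ at time $k$, or rejoins $x$ from there.

**Lemma 6.** *The sequence $x$ is maximal if and only if, for all $s\le t$ and all $y_{s:t}$,*
$$A_s(y_s)+\sum_{k=s+1}^t\ell_k(y_{k-1},y_k)\le B_t(y_t). \tag{5}$$

### 6.2. Routes and profiles

We form a layered graph. A *node* in layer $k$ consists of a triple $(x_{k-1},x_k,x_{k+1})$, with dummies at both ends of the chain, and a state of the automaton after reading $x_k$. Edges join overlapping triples whose automaton states are related by a transition on the new letter. In layer $1$, the automaton state must be reachable from an initial state by reading $x_1$. In layer $n$, it must be accepting. There are at most $N:=mnd^3$ nodes, and the paths from layer $1$ to layer $n$ spell the accepted sequences.

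A *route* is a path from a node in some layer $h$ to layer $n$. It determines $g_k$, $A_k$ and $B_k$ for $k\ge h$. The vectors $A_k-g_k$ and $B_k-g_k$ depend only on its node in layer $k$. Define
$$\mu_n:=B_n,\qquad \mu_k(z):=\min\Big\{B_k(z),\ \min_{z'}\big[\mu_{k+1}(z')-\ell_{k+1}(z,z')\big]\Big\}. \tag{6}$$
The route is *feasible* if $A_k\le\mu_k$ for all $k\ge h$, where vectors are compared componentwise. By Lemma 6, the feasible routes from layer $1$ spell exactly the solutions.

The *profile* of the route is the vector $\pi_h:=\mu_h-g_h$. It takes the place of the number $\alpha$ in Equation (2). It satisfies
$$\pi_h(z)=\min\Big\{B_h(z)-g_h,\ u_{h+1}(x_h,x_{h+1})+\min_{z'}\big[\pi_{h+1}(z')-\ell_{h+1}(z,z')\big]\Big\}. \tag{7}$$
This recursion is monotone. So we may replace the final part of a feasible route by any feasible route from the same node whose profile is at least as large. The result is feasible, and its profile is at least as large as before.

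Call a profile *efficient* at a node if it is undominated, in the componentwise order, among the profiles of feasible routes from that node. The algorithm runs backward through the layers. At each node it extends the routes kept at the node's successors, discards the infeasible ones, and keeps one route per efficient profile. The difficulty is to show that few routes are kept, whatever the numerical values of the probabilities.

**Theorem 7.** *For a positive iHMM under strong independence, every node has at most $(N+1)^{2^d-1}$ efficient profiles. Consequently, there is a sufficient set of at most $(N+1)^{2^d}$ tails at every time. One can find a solution, or establish that there is none, in time $(N+1)^{2^{d+1}}L^{O(1)}$, and list all solutions with a delay of that order.*

### 6.3. Why positivity is needed

Ref. [4] only assumes that the local *upper* probabilities are positive. Our lower bounds apply to that larger class as well. The algorithm does not extend to it, unless P = NP.

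**Proposition 8.** *If local lower probabilities may be zero, then deciding whether a solution exists under strong independence is NP-hard for $d=8$. This holds even if all local upper probabilities are positive and the observations have positive lower probability.*

## 7. Conclusions

Under epistemic irrelevance, a tail is summarised by one number. Under strong independence, it is summarised by a vector. For positive models with one forbidden state, the number of vectors that matter is $n^{\Theta(2^d)}$ in the worst case. Under ETH, no method improves on the exponent of the resulting algorithm by more than a constant factor.

Our lower bounds do not address listing all maximal sequences, with no dictionary, in a time measured against their number. They also use an output alphabet that grows with $n$. We leave open the exact constant in front of $2^d$, and whether approximate counting has a matching upper bound.

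## Appendix. Proofs

### Proof of Proposition 1

Fix a time $h$, a state $z$ and an automaton state $\omega$. Consider the tails with $x_h=z$ that satisfy (2) for all $k>h$, and for which the automaton accepts $x_{h+1:n}$ from $\omega$. Keep one with the largest $\alpha$.

For $k\le h$, the number $\alpha(x_{k:n})$ is $\alpha(x_{h:n})$ times a positive factor that depends only on $x_{k:h}$. Substituting the kept tail therefore preserves (2), so the kept tails are sufficient. For the same reason, they can be found among the one-step extensions of the tails kept at time $h+1$. At time $1$, it remains to test (2) for $k=1$ and the first move of the automaton.

For counting we use the rounding idea of Ref. [7], with $\epsilon\le1$. Let $\Phi_k(z,a)$ count the tails with $x_k=z$ and $\alpha(x_{k:n})\ge a$ that satisfy (2) at all later times. Then
$$\Phi_k(z,a)=\sum_{z'}\Phi_{k+1}\Big(z',\ \max\Big\{\frac{a}{\overline S_k(o_k|z)\overline Q_{k+1}(z'|z)},\ \alpha^{\rm opt}_{k+1}(z'|z)\Big\}\Big),$$
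and we want $\sum_z\Phi_1(z,\alpha_1^{\rm opt}(z|x_0))$. These are non-increasing step functions of $a$, bounded by $d^n$. After each step of the recursion, round their non-zero values down to powers of $1+\epsilon/(2n)$. Each function then has $O(n^2\epsilon^{-1}\log d)$ jumps, all located at values of $\alpha$. The accumulated error is a factor of at most $1+\epsilon$. ∎

### Proof of Lemma 2

The case $i=0$ is immediate. Consider $G_{i+1}(a,b)$, with parts of values $y_1,y_2,y_3$. The new link and the induction hypothesis give
$$-M\le-2My_1+(a-b)y_2+2My_3.$$
Since $|(a-b)y_2|<M$, this forces $y_3\ge y_1$. The gain before the centre is at most
$$(2M+aT_i)y_1-2My_1+ay_2=a(T_iy_1+y_2).$$
The gain after the centre is at most
$$-by_2+2My_3-(2M+bT_i)y_3=-b(T_iy_3+y_2)\le-b(T_iy_1+y_2).$$

Given $y=T_iy_1+y_2$, take $y_3=y_1$ and use choices that attain the bounds in all three parts. The gain along the new link is $(a-b)y_2>-M$, and both bounds are attained. ∎

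### Proof of Lemma 3

Let the blocks have values $y_1,\dots,y_C$. By Lemma 2, the gain between consecutive centres is at most $y_{i+1}-y_i$, and the total gain is at most $y_1-y_C$. Validity thus gives $y_1\le\dots\le y_C\le y_1$. Conversely, if every block uses a choice of value $y$ that attains the bounds of Lemma 2, all these gains are zero. Finally, a block contains a hit exactly when its value satisfies its clause. ∎

### Proof of Lemma 4

Write $w(x)$ for the total weight of a proper sequence $x$. Since $|\log(1+v)-v|\le v^2$ for $|v|\le\frac12$, we have
$$|\log F(x)-\eta w(x)|\le n\eta^2W^2=\eta/8,\qquad|\log F(x)|\le n\eta W+\eta/8<\tfrac14.$$
An improper sequence $y$ contains a factor $\frac12$, so $F(y)<\frac12\exp(\frac14)$. As $\exp(\frac12)<2$, we obtain three facts for every proper $x$.

- **(E1)** If $y$ is improper, then $F(y)<F(x)$.
- **(E2)** For every $y$, we have $F(y)<2F(x)$.
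- **(E3)** If $y$ is proper and $|w(y)-w(x)|\ge\frac12$, then $F(y)-F(x)$ has the sign of $w(y)-w(x)$.

(i) Lane $0$ is proper and contains no work state. By (4) and (E1), it dominates every improper sequence.

(ii) A proper sequence starts on lane $0$ or in $\mathsf{next}$. Around a choice time $t$ of colour $i$, the state $r_{-2}$ at time $t-2$ and the state $r_2$ at time $t+2$ both lie on lane $i\ne0$. So lane $0$ can be neither left nor entered. It visits $\star$, and spends all $n\ge H$ times outside the work states.

A proper sequence that starts in $\mathsf{next}$ must therefore also end there. It can leave the work states only for *excursions* of the form
$$\text{choice state}\to\mathsf{in}\to r_2\to\dots\to r_{-2}\to\mathsf{out}\to\text{choice state}.$$
Each excursion visits $\star$. It joins two distinct choice times, so it spends at least $H\kappa-1\ge H$ times outside the work states.

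(iii) An excursion on a lane $i\le j$ runs from the first to the last stage of a link of colour $i$, because that lane is closed at the separator after the link. An excursion on lane $j+1$ runs between middle stages of blocks.

Let $x$ be a proper sequence of work states. Then $w(x)$ is the total gain of its choice. Suppose an excursion leaves $x$ in stage $s$ and rejoins it in stage $s'$. Then $s<s'$, since $x$ visits only one choice state per stage. Let $x$ choose the digits $c$ and $c'$ in these stages, and let $\Gamma$ be its gain between their marks. Let $\beta$ be the bound of the link that starts at $s$.

Strictly between the two choice times, $x$ has weight $\Gamma+b_sc-a_{s'}c'$, and the excursion has weight $\beta-\frac12+b_sc-a_{s'}c'$. Taking the excursion therefore changes the total weight by
$$\beta-\tfrac12-\Gamma. \tag{8}$$

If $x$ violates a link, the corresponding excursion increases the weight by at least $\frac12$. By (4) and (E3), the resulting sequence dominates $x$. If $w(x)\le-1$, then lane $0$, of weight $-\frac12$, dominates $x$.

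Now let the choice of $x$ be valid, and suppose $y$ dominates $x$. By (4), (E1) and (E2), $y$ is proper and agrees with $x$ whenever $y$ is in a work state. So $y$ is either lane $0$, or is obtained from $x$ by taking one or more excursions.

In the first case, $w(y)\le w(x)-\frac12$. In the second, each excursion has $\Gamma\ge\beta$. For colours up to $j$, this is the link itself. For colour $j+1$, it follows by adding consecutive links, all of bound $0$. So (8) again gives $w(y)\le w(x)-\frac12$. By (E3) and (4), we get $R(y,x)<1$, a contradiction. ∎

### Proof of Theorem 5

By Lemma 4, the maximal sequences that avoid $\star$ are the proper sequences of work states with a valid choice. Every valid choice arises from such a sequence.

(i) Put $j=d-14$ and $H=1$. Use the programme (3) with two blocks and an arbitrary $D\ge2$, and declare every pair $(s,c)$ a hit. The first two statements of Lemma 3, and all of Lemma 4, do not depend on how $D$ and the hits were chosen.

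Let $h$ be the separator between the two blocks. The head of a solution determines the first block's value, and its tail determines the second block's value. These values are equal, and each of the $D^{2^j}$ possible values occurs. A sufficient set thus has at least $D^{2^j}$ tails. For fixed $d$, we have $n=\Theta(D)$.

(ii) Put $j=d-14$ and $H=1$. By Lemma 3, the answer to AVOID is positive exactly when the formula is satisfiable. Passing from $G_{i+1}$ to its parts multiplies the largest coefficient by at most $3T_i$. So all coefficients and bounds are at most $2\cdot3^jT_j$ in absolute value, and we can take $\log W=O(\nu+2^j)$.

The model consists of $O(dn+d^2)$ rational numbers of $O(\log(dnW))$ bits each, and $n=O(j3^jCD)$. For fixed $j$, both $L$ and the time needed to write down the instance are therefore at most $2^{\nu/2^j}(\nu+C)^{O(1)}$. The claim follows.

(iii) Put $j=d-24$ and $H=5KDd+3$. Replace every work state by two copies, which inherit its arcs, opening times and weights. Apply Section 4.3 to this graph, which has $d$ states. Parts (i) and (iii) of Lemma 4 hold for the new model, with the same proof. Its proper sequences are obtained from those of the old graph by choosing a copy at each time spent in a work state.

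If the formula is satisfiable, there are therefore at least $2^n$ maximal sequences.

Suppose it is not. Then every maximal sequence comes from an old proper sequence that spends at least $H$ times outside the work states. Each such old sequence accounts for at most $2^{n-H}$ new ones.

To count the old proper sequences, consider a time that is neither a separator nor within one step of a choice time. Only $\mathsf{wait}$, $\mathsf{done}$ and ring states are then open, and every old state has at most one successor among these. There are at most $K+1+3KD\le5KD$ other times. Hence there are at most $d^{5KD}\le2^{H-3}$ old proper sequences, and at most $2^{n-3}$ maximal sequences.

An approximation within a factor $2$ distinguishes the two cases. For fixed $d$, we now have $n=O(K^2D^2)$, so the instance has size at most $2^{\nu/2^{j-1}}(\nu+C)^{O(1)}$.

(iv) Take $j=\lceil\log_2\nu\rceil$, with $\nu\ge2$, in the construction for (ii). Then $D=2$ and the instance has polynomial size. Since $n\ge3^j$, we have $d=O(\log n)$. Membership in NP follows from Lemma 6 and the recursion (6), carried out multiplicatively on rational numbers. ∎

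### Proof of Lemma 6

The local choices at different times are independent, so
$$R(y,x)=\prod_kR_k(y_{k-1}y_k,\,x_{k-1}x_k).$$
The $k$-th factor is $1$ if the two pairs coincide. Its logarithm is always at least $\ell_k(y_{k-1},y_k)-u_k(x_{k-1},x_k)$. Equality holds if $y_{k-1}\ne x_{k-1}$ and $y_k\ne x_k$, because four different credal sets are then involved.

Suppose $y$ agrees with $x$ outside $[s,t]$. Since $g_t-g_s=\sum_{k=s+1}^tu_k(x_{k-1},x_k)$, we get
$$\log R(y,x)\ge A_s(y_s)+\sum_{k=s+1}^t\ell_k(y_{k-1},y_k)-B_t(y_t),$$
with equality if $y$ differs from $x$ throughout $[s,t]$. So a violation of (5) yields a dominating sequence.

Conversely, for arbitrary $y$, the number $\log R(y,x)$ is the sum of these right-hand sides over the maximal intervals on which $y$ differs from $x$. If (5) holds, this sum is at most $0$. ∎

### Proof of Theorem 7

Fix a node $v$ in layer $h$. For each efficient profile at $v$, choose a feasible route from $v$ with that profile and with the smallest possible $g_h$. We attach to each chosen route a *signature* of at most $2^d-1$ of its nodes, and show that the signature determines the profile.

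**Step 1: potentials.** As in the theory of shortest paths, a *potential* for a route is a family of vectors $\phi_h,\dots,\phi_n$ such that
$$A_k\le\phi_k\le B_k,\qquad \phi_{k-1}(z)+\ell_k(z,z')\le\phi_k(z')\quad(k>h). \tag{9}$$
Every potential is at most $\mu$. So a route is feasible exactly when it has a potential, and $\mu$ is then its greatest one.

A *thread* is a sequence of states at consecutive times. It is *tight* if the last inequality in (9) is an equality at each of its steps. Two threads are *disjoint* if they are never in the same state at the same time.

To *relax* $\phi$ to the left of time $t$, we keep $\phi_k$ for $k\ge t$ and recompute the earlier vectors by the recursion (6). To relax $\phi$ to the right of $t$, we keep $\phi_k$ for $k\le t$ and recompute the later vectors by
$$\phi_k(z'):=\max\Big\{A_k(z'),\ \max_z\big[\phi_{k-1}(z)+\ell_k(z,z')\big]\Big\}.$$
By induction, the first operation can only increase $\phi$ and the second can only decrease it. Both therefore produce potentials. They have two further properties.

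- **(P1)** A tight thread that extends from time $t$ into the relaxed side remains tight. Indeed, its value at time $t$ is unchanged, and (9) then prevents its other values from moving in the direction of the relaxation.
- **(P2)** At a time $k\ne t$ on the relaxed side, a state $z$ with no tight step towards $t$ has $\phi_k(z)=B_k(z)$ if $k<t$, and $\phi_k(z)=A_k(z)$ if $k>t$.

**Step 2: the signature.** We build a rooted tree for a feasible route. Each vertex carries a time $t$, a *parent time* $s\ne t$, a potential $\phi$ and a *rank* $r$. We maintain two conditions:

- $\phi$ results from a relaxation at time $s$, on the side that contains $t$;
- there are $r$ pairwise disjoint tight threads between times $t$ and $s$.

The root has $t=h$, $s=n+1$, $\phi=\mu$ and $r=0$. We regard $\mu$ as relaxed to the left of $n+1$. No thread reaches that time, and (P2) holds by (6).

Consider a vertex. For each state $z$, take a longest tight thread that starts in $z$ at time $t$ and heads towards $s$ without passing it. Let $\tau(z)$ be the time at which it ends. Let $t_1,\dots,t_p$ be the distinct values of $\tau$ other than $s$ and $t$, in order of decreasing distance from $t$. For each $i$, choose one of these longest threads, $\theta_i$, that ends at $t_i$.

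The threads $\theta_i$ are disjoint from each other and from the $r$ threads that reach $s$. For if $\theta_i$ met a tight thread that reaches farther, we could switch to that thread, and $\theta_i$ would not be longest. Hence $r+p\le d$.

Give the vertex $p$ children. Child $i$ has time $t_i$, parent time $t$ and rank $r+i$. Its potential is $\phi$, relaxed at time $t$ on the side that contains $t_i$. Take the $r$ old threads together with $\theta_1,\dots,\theta_i$, and cut them off at time $t_i$. By (P1), these are the required $r+i$ disjoint tight threads.

Ranks increase strictly along every branch, never exceed $d$, and differ between siblings. A vertex other than the root is therefore identified by the non-empty subset of $\{1,\dots,d\}$ formed by the positive ranks on the path to it. The signature records, for each non-empty subset, the route's node at the time of the corresponding vertex, or a blank if there is no such vertex. There are at most $(N+1)^{2^d-1}$ signatures.

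Every potential in the tree has $\phi_h=\mu_h$. Relaxing to the right does not change $\phi_h$. Relaxing to the left cannot decrease it, nor raise it above $\mu_h$.

**Step 3: comparing two routes.** Let $P$ and $P'$ be chosen routes with the same signature. We use primes for the objects that belong to $P'$, and put $\Delta_k:=g_k-g'_k$. The two trees have the same shape and the same times. At each of these times $k$, the routes share their node, so every component of $A_k-A'_k$ and of $B_k-B'_k$ equals $\Delta_k$.

We claim that at every vertex, and for every state $z$,
$$\phi_t(z)-\phi'_t(z)\ \ge\ \min\Big\{\min_{z'}\big[\phi_s(z')-\phi'_s(z')\big],\ \Delta_t,\ \Delta_{t_1},\dots,\Delta_{t_p}\Big\}, \tag{10}$$
where the first term is omitted at the root.

If $t<s$, follow the longest $\phi$-tight thread from $z$. If $t>s$, follow the longest $\phi'$-tight thread from $z$. Say it ends in state $z'$ at time $\tau\in\{s,t,t_1,\dots,t_p\}$. One potential is tight along this thread and the other satisfies (9). In both cases this gives
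$$\phi_t(z)-\phi'_t(z)\ge\phi_\tau(z')-\phi'_\tau(z').$$
This proves (10) if $\tau=s$. Otherwise (P2) applies:

- if $t<s$, then $\phi_\tau(z')=B_\tau(z')$ and $\phi'_\tau(z')\le B'_\tau(z')$;
- if $t>s$, then $\phi'_\tau(z')=A'_\tau(z')$ and $\phi_\tau(z')\ge A_\tau(z')$.

Either way, the difference is at least $\Delta_\tau$, and (10) follows.

Call a vertex *good* if it is the root, or if every component of $\phi_s-\phi'_s$ is at least $\Delta_t$. At a good vertex, (10) gives
$$\phi_t-\phi'_t\ge\min\{\Delta_t,\Delta_{t_1},\dots,\Delta_{t_p}\}.$$
If some $\Delta_{t_i}$ is smaller than $\Delta_t$, move to a child with the smallest $\Delta_{t_i}$. This child is good, because relaxing at time $t$ leaves $\phi_t$ and $\phi'_t$ unchanged. Starting from the root, we thus reach a vertex at which
$$\phi_t\ge\phi'_t+\Delta_t. \tag{11}$$
This vertex either is the root or has $\Delta_t<\Delta_h$.

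**Step 4: splicing.** Let $P''$ follow $P'$ up to the shared node at this time $t$, and follow $P$ from there on. Then $g''_k=g'_k+\Delta_t$ for $k\le t$, and $g''_k=g_k$ for $k\ge t$. By (11), the vectors $\phi'_k+\Delta_t$ for $k\le t$ and $\phi_k$ for $k>t$ form a potential for $P''$. So $P''$ is feasible, and its profile is at least
$$\phi'_h+\Delta_t-g''_h=\mu'_h-g'_h=\pi'_h.$$
Since $\pi'_h$ is efficient, $P''$ has exactly this profile. Our choice of $P'$ then gives $g''_h\ge g'_h$, so $\Delta_t\ge0$. Hence $\Delta_h\ge0$.

Exchanging the roles of $P$ and $P'$ gives $\Delta_h\le0$. So $\Delta_h=0$, and $\Delta_t<\Delta_h$ is impossible. The vertex in (11) is therefore the root, where (11) says that $\pi_h\ge\pi'_h$. By efficiency, $\pi_h=\pi'_h$. This proves the bound on the number of efficient profiles.

**Step 5: the algorithm.** By the replacement property that follows from (7), and backward induction, the algorithm keeps exactly one route for each efficient profile at each node. By the same property, the tails spelled by the routes kept in layer $h$ form a sufficient set. There are at most $N(N+1)^{2^d-1}$ of them.

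At each node, at most $(N+1)^{2^d}$ candidates are compared in pairs. We store the exponentials of the profiles. These are products and quotients of $O(n)$ input numbers, so exact arithmetic takes polynomial time. This gives the stated running time.

To list the solutions, search depth-first through the heads. To test whether a head extends to a solution, delete the nodes that contradict it and run the algorithm again. The proof above applies unchanged to the smaller graph. Between consecutive solutions, $O(nd)$ such tests are needed. ∎

### Proof of Proposition 8

We reduce from SUBSET SUM, with positive integers $v_1,\dots,v_K$ and target $V$. The eight states are $\mathsf{hub}$, $\mathsf{bypass}$, and $\mathsf{fork}_\xi,\mathsf{take}_\xi,\mathsf{shadow}_\xi$ for $\xi\in\{0,1\}$. There is a loop at $\mathsf{bypass}$, and there are arcs
$$\mathsf{hub}\to\mathsf{fork}_\xi\to\mathsf{take}_\xi\to\mathsf{hub},\qquad\mathsf{fork}_\xi\to\mathsf{shadow}_\xi\to\mathsf{hub}.$$
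Let $n=3K+1$. The hub is open at times $3i+1$, the forks at times $3i-1$, and the $\mathsf{take}$ and $\mathsf{shadow}$ states at times $3i$. The bypass is always open.

At time $3i$, the state $\mathsf{take}_\xi$ has weight $\xi v_i$. The state $\mathsf{shadow}_\xi$ has weight $2\xi v_i$, reduced by $V+\frac12$ if $i=1$. The bypass has weight $V-\frac12$ at time $1$. All other weights are zero.

Build the local models as in Section 4.3, but with different erasures. The erasure probability is at most $\frac12$ in the forks, arbitrary in the $\mathsf{take}$ states, and zero elsewhere. All local upper probabilities are positive, and the bypass gives $o$ positive lower probability. So $y$ dominates $x$ exactly when $p(y,o)>p(x,o)$ for all compatible $p$. Facts (E1)–(E3) hold as before. The dictionary forbids the bypass and the shadows.

Improper sequences are dominated by the bypass. A proper sequence $x$ in the dictionary encodes a subset, and its weight is the sum $S$ of that subset. A rival that visits a $\mathsf{take}$ state can have probability zero, so it does not dominate $x$. By (E1) and (E2), neither does a rival that is improper or that uses a fork which $x$ does not use at that time.

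Two rivals remain. One follows the forks of $x$ and uses the shadows. It has weight $2S-V-\frac12$, so by (E3) it dominates $x$ exactly when $S>V$. The other is the bypass, which dominates $x$ exactly when $S<V$. Hence $x$ is maximal if and only if $S=V$. ∎
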